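# How Fast Adaptive Neyman Allocation with Covariates Reaches the Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Neyman allocation learns, during an experiment, how to assign units so that the average treatment effect is estimated as precisely as possible. With covariates, the efficiency bound can be attained asymptotically, but the optimal rate of approach has been open. We determine this rate, up to logarithmic factors, when the conditional means and standard deviations are $\gamma$-Hölder in $d$ dimensions and the standardized noise is sub-Gaussian. With $T$ units, the minimax Neyman regret is $T^{-\gamma/(\gamma+d)}$ for every $\gamma>0$. The upper bound needs no lower bound on the variances and no assumption on the covariate distribution. The lower bound holds for all adaptive designs and all estimators. We also determine the price of unknown smoothness: one procedure can attain the optimal exponent for all $\gamma\in[\gamma_0,\bar\gamma]$ if and only if $\bar\gamma\le d+2\gamma_0^2/(2\gamma_0+d)$.

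## 1 Introduction

In an adaptive experiment, units arrive one at a time. Each is assigned to treatment or control on the basis of its covariates and the earlier outcomes. A typical procedure has two components: (i) a regressor that predicts the outcome under each arm, and (ii) an allocation rule that sends more units to the noisier arm. Its *Neyman regret* is the amount by which its normalized mean squared error exceeds the efficiency bound of the best allocation. Fast rates are known without covariates (Neopane et al., 2024, 2025), and the latter work leaves open the extension to covariates and nonparametric regression.

The usual approach is to estimate the conditional variances and substitute them into the optimal allocation. When the variances are bounded away from zero, the regret is then controlled by squared estimation errors. However, adaptive allocation gains the most where one arm has very little noise, and there this approach breaks down. The quiet arm receives few units, so its regressor stays inaccurate, and its error is divided by a small assignment probability. This paper asks what regret is achievable when small variances are allowed.

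### 1.1 Our Contribution

We first prove that every procedure has worst-case regret of order at least $T^{-\gamma/(\gamma+d)}$, even if it knows the variances (Theorem 1). This is polynomially slower than the regression rate $T^{-2\gamma/(2\gamma+d)}$. We then attain the bound up to logarithmic factors by allocating according to the *conditional risk* of the regressor, that is, the variance plus the squared bias (Theorem 2). Lastly, we give matching lower and upper bounds on the regret that a procedure optimal at one smoothness level must incur at every rougher level (Theorems 3 and 4). In particular, a single procedure attains the optimal exponent for all $\gamma\le d$.

### 1.2 Related Literature

**Adaptive Neyman allocation.** Hahn (1998) derives the efficiency bound. Hahn et al. (2011), Kato et al. (2020) and Cook et al. (2024) study covariate-dependent designs asymptotically. Dai et al. (2023) introduce Neyman regret for fixed potential outcomes. In that setting, Noarov et al. (2025) compete with a constant allocation on each of a given family of groups, and Chen et al. (2025) compete with linear regressors and a constant allocation.

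The closest work is Li and Simchi-Levi (2026), who bound the regret of a batched plug-in design by the squared errors of estimated conditional second moments. Our results go further in three respects. First, their reduction keeps these moments bounded away from zero, and Theorem 1 shows that the regression rate is unattainable without such a condition. Second, we identify the rate that replaces it. Third, we characterize when that rate is attainable with unknown smoothness.

**Stratified sampling.** For the related problem of integrating a noisy Hölder function with $\gamma\le1$, Carpentier and Munos (2012) obtain a normalized excess variance of order $T^{-\gamma/(3\gamma+d)}$, up to logarithms. Their lower bound concerns stratified estimators and uses rare Bernoulli outcomes, which our noise condition excludes.

**Techniques.** Zrnic and Candès (2024) sample in proportion to the square root of a conditional risk. Li et al. (2023) bound the excess risk in regression with rejection by a prediction error plus a calibration error, and Proposition 2 is a weighted bound of this type. Weighted ridge regression with optimistic variance estimates appears in Zhou et al. (2021). Our selection rule uses the comparisons of Lepski (1990). The lower bounds combine the van Trees inequality with the random bumps of Bakhvalov (1959). Hidden bumps also limit adaptation in continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019).

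## 2 Problem Setup

There are $T\ge3$ units $(X_t,Y_t(0),Y_t(1))$, drawn independently from a distribution $P$, with $X_t\in[0,1]^d$. In round $t$, a *design* chooses $A_t\in\{0,1\}$ using $X_t$, the earlier observations and private randomization. It then observes $Y_t=Y_t(A_t)$. A *procedure* consists of a design and an arbitrary estimator $\hat\tau$ of $\tau=\mathbb E[Y(1)-Y(0)]$. It may depend on $T$.

Throughout, $Y(a)=f_a(X)+\sigma_a(X)\varepsilon_a$ with $|f_a|\le1$, $0\le\sigma_a\le1$, and

$$\mathbb E[\varepsilon_a\mid X]=0,\qquad \mathbb E[\varepsilon_a^2\mid X]=1,\qquad \mathbb E[e^{\varepsilon_a^2/\kappa}\mid X]\le2. \tag{1}$$

Here $\kappa\ge3$ is fixed, so Gaussian noise is allowed. The following result supplies the benchmark.

**Proposition 1** (Hahn, 1998). *If units are treated independently with probability $p(X)$, the semiparametric efficiency bound for $\tau$ is*

$$\operatorname{Var}\big(f_1(X)-f_0(X)\big)+\mathbb E\left[\frac{\sigma_1^2(X)}{p(X)}+\frac{\sigma_0^2(X)}{1-p(X)}\right].$$

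The infimum over $p$, which corresponds to the Neyman allocation $p=\sigma_1/(\sigma_0+\sigma_1)$, is

$$V^*(P)=\operatorname{Var}\big(f_1(X)-f_0(X)\big)+\mathbb E\big[(\sigma_0(X)+\sigma_1(X))^2\big].$$

The Neyman regret of a procedure is

$$\operatorname{Reg}_T(P)=T\,\mathbb E[(\hat\tau-\tau)^2]-V^*(P).$$

Some authors use the cumulative version, which is $T$ times this quantity.

**Definition 1** (Hölder model). Let $\gamma>0$ and $\ell=\lceil\gamma\rceil-1$. A function belongs to $\mathcal H(\gamma)$ if its partial derivatives of orders $0,\dots,\ell$ are bounded by one, and those of order $\ell$ change by at most $\|x-x'\|_\infty^{\gamma-\ell}$ between $x$ and $x'$. The model $\mathcal P(\gamma)$ consists of all $P$ satisfying (1) with $f_0,f_1,\sigma_0,\sigma_1\in\mathcal H(\gamma)$.

The law of $X$ is arbitrary, and the variances may vanish. Any other known Hölder radius reduces to one by rescaling the outcomes. We write $\Lambda=\log T$. Unless stated otherwise, the positive constants $c,C,T_0$ depend only on $d$, $\kappa$ and the smoothness parameters.

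## 3 Regret under Known Smoothness

### 3.1 Challenge of Vanishing Variance

**Theorem 1.** *For every $\gamma>0$, every $T\ge T_0$ and every procedure,*

$$\sup_{P\in\mathcal P(\gamma)}\operatorname{Reg}_T(P)\ge c\,T^{-\gamma/(\gamma+d)}.$$

*This holds even if $X$ is uniform, the noise is Gaussian, and the variances are known constants.*

To see where the exponent comes from, suppose that the treatment arm is noiseless. The benchmark then spends no units on it, but an actual experiment must still integrate $f_1$. Treating $N$ units costs about $N/T$ in lost control observations. It also leaves a normalized integration error of about $TN^{-1-2\gamma/d}$. The two costs balance at $N=T^{d/(\gamma+d)}$. An optimal allocation must therefore account for the error of the regressor as well as the noise.

### 3.2 Surrogate Property

Suppose that, from the past and $X_t$, we compute a prediction $g_{t,a}\in[-1,1]$ and a scale $s_{t,a}\in[1/T,3]$ for each arm. We assign arm $a$ with probability $p_{t,a}$ and use the augmented inverse probability weighted estimator:

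$$p_{t,a}=\frac{s_{t,a}}{s_{t,0}+s_{t,1}},\qquad Z_{t,a}=g_{t,a}+\frac{\mathbf 1\{A_t=a\}(Y_t-g_{t,a})}{p_{t,a}},\qquad \hat\tau=\frac1T\sum_{t=1}^T(Z_{t,1}-Z_{t,0}). \tag{2}$$

Note that $p_{t,a}\ge s_{t,a}/6$.

**Proposition 2.** *The estimator (2) is unbiased, and*

$$\operatorname{Reg}_T(P)\le\frac6T\sum_{a=0}^1\mathbb E\sum_{t=1}^T\frac{\Delta_{t,a}^2}{s_{t,a}},\qquad \Delta_{t,a}^2=\underbrace{(g_{t,a}-f_a(X_t))^2}_{\text{prediction error}}+\underbrace{(s_{t,a}-\sigma_a(X_t))^2}_{\text{scale error}}.$$

Proposition 2 separates the two arms. It also indicates how to weight the observations. If they are collected at a rate proportional to $s$ and weighted by $1/s^2$, least squares controls the error with weight $1/s$, which is the weight in the bound.

### 3.3 Learning the Conditional Risk

Fix an arm $a$ and drop its index. Algorithm 1 fits the outcomes and then the squared residuals. It returns estimates $g,r$ of $f,\sigma$, a radius $\delta$, and a scale $s$.

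The learner uses only the rounds that the design has *stored*. A round can be stored only if $A_t=a$, and this decision is made before $Y_t$ is seen. A subscript $i$ denotes a value computed at $X_i$ in round $i$, and $[\cdot]_b^{b'}$ denotes clipping to $[b,b']$.

**Algorithm 1** (Risk learner).

*Input:* a partition into $M$ cells, features $\phi(x)\in[-1,1]^D$, and a tolerance $\eta\in[1/T,1]$.

In round $t$, put $\phi=\phi(X_t)$. All sums run over the earlier stored rounds in the cell of $X_t$.

1. For $j=1,2$, set $H_j=I+\sum_i\phi_i\phi_i^\top/s_i^{2j}$ and $w_j=(\phi^\top H_j^{-1}\phi)^{1/2}$. Set $m_1=\sum_i\eta^2/s_i^2$ and $m_2=\sum_iu_i^2/s_i^2$.
2. Fit the outcomes:
$$g=\Big[\phi^\top H_1^{-1}\sum_i\frac{\phi_iY_i}{s_i^2}\Big]_{-1}^{1},\qquad u=\min\big\{2,\ \eta+w_1(\Lambda^2+\sqrt{m_1})\big\}.$$
3. Fit the squared residuals:
$$r=\Big(\Big[\phi^\top H_2^{-1}\sum_i\frac{\phi_i(Y_i-g_i)^2}{s_i^4}\Big]_0^1\Big)^{1/2},\qquad z=w_2(\Lambda^2+6\sqrt{m_2}).$$
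4. Set $\zeta=\min\{\sqrt z,z/r\}$, with $z/0=\infty$. Return $g$, $r$, $\delta=\min\{2,u+\zeta\}$ and $s=r+\delta$.

By construction, $\eta\le u\le\delta\le s\le3$.

**Definition 2** (Approximation ratio). Fix a constant $\Theta$. A learner has *ratio* $\omega\ge1$ if, on each cell, there are vectors $\theta_1,\theta_2$ of Euclidean norm at most $\Theta$ such that

$$\phi^\top\theta_2\ge0,\qquad |f-\phi^\top\theta_1|\le\omega\eta,\qquad \big|\sigma-\sqrt{\phi^\top\theta_2}\big|\le\omega\eta.$$

**Example 1.** Fix $\bar\gamma>0$. The *level-$k$ learner* uses the $M_k=2^{kd}$ dyadic cubes of side $2^{-k}$ and the tolerance $\eta_k=\min\{1,e^dM_k/T\}$. Its features are the monomials of degree at most $2\lceil\bar\gamma\rceil$, in coordinates that rescale each cube to $[0,1]^d$. For $P\in\mathcal P(\gamma)$ with $\gamma\le\bar\gamma$, and $\Theta=e^{2d}$, it has ratio

$$\omega_k=\max\{1,\ T2^{-k(\gamma+d)}\}.$$

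In particular, $\omega_k=1$ whenever $k\ge k(\gamma):=\lceil(\log_2T)/(\gamma+d)\rceil$.

In the next two propositions and in (3), constants depend only on $D,\Theta,\kappa$.

**Proposition 3** (Coverage). *Suppose that the learner has ratio $\omega$ and $T\ge T_0$. With probability at least $1-(3M+2T)T^{-4}$, every round satisfies $|\varepsilon_t|\le\Lambda-1$ and the following:*

*(a) $|f(X_t)-g_t|\le\omega u_t$ and $\sigma(X_t)\le2\omega s_t$.*

*(b) If $\omega=1$, then $|\sigma(X_t)-r_t|\le\delta_t$.*

Part (a) limits the harm done by a tolerance that is too small. The conditional risk $\sigma^2+(f-g)^2$ is at most $5\omega^2s^2$, even though the learner does not know $\omega$.

**Proposition 4** (Total width). *Let $q_t$ be the probability that round $t$ is stored, given the past and $X_t$. If $q_t\le s_t$ for all $t$, then, whatever the ratio,*

$$\mathbb E\sum_{t=1}^Tq_t\frac{\delta_t^2}{s_t^2}\le C\Lambda^6(M+T\eta).$$

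**Theorem 2.** *Use (2) with one learner per arm. When $A_t=a$, store the round with probability $s_{t,a}/(6p_{t,a})$. If both learners have ratio one, then*

$$\operatorname{Reg}_T(P)\le C\Lambda^6(M/T+\eta). \tag{3}$$

*In particular, the level-$k(\gamma)$ learners with $\bar\gamma=\gamma$ give*

$$\sup_{P\in\mathcal P(\gamma)}\operatorname{Reg}_T(P)\le C\Lambda^6\,T^{-\gamma/(\gamma+d)}.$$

Theorems 1 and 2 determine the minimax exponent. Inequality (3) also covers parametric models. If $f_a$ and $\sigma_a^2$ are linear in known features with bounded coefficients, take $M=1$ and $\eta=1/T$. The regret is then $O(\Lambda^6/T)$, however small the variances are.

## 4 Learning beyond Known Smoothness

### 4.1 Price of Adaptation

**Theorem 3.** *For every $\gamma>0$ there are $c,\rho_0>0$ with the following property. If $1/T\le\rho\le\rho_0$ and a procedure has regret at most $\rho$ throughout $\mathcal P(\bar\gamma)$ for some $\bar\gamma$, then*

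$$\sup_{P\in\mathcal P(\gamma)}\operatorname{Reg}_T(P)\ge c\,T(T\rho)^{-2-2\gamma/d}-\frac{\pi^2}{T}.$$

A procedure with regret $\rho$ can afford only about $T\rho$ observations of an arm that looks constant and noiseless. It can therefore miss a bump of volume about $1/(T\rho)$. For $\rho=T^{-\bar\gamma/(\bar\gamma+d)}$ and $\gamma<\bar\gamma$, the lower bound has order $T^{-(d+2\gamma-\bar\gamma)/(\bar\gamma+d)}$.

### 4.2 Error Bounds for Adaptive Allocation

The next procedure matches this bound. It prefers coarse learners, because their smaller tolerances allow a quiet arm to be sampled less often. It passes over a learner that disagrees with a finer one, and it discards a learner after a single large residual.

**Algorithm 2** (Allocation with unknown smoothness).

*Input:* $\bar\gamma>0$. Put $k_0=k(\bar\gamma)$ and $k_1=\lceil(\log_2T)/d\rceil$. For each arm $a$, keep the learners of levels $k_0,\dots,k_1$ and a pointer $L_a=k_0$. Superscripts denote levels. In round $t$:

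1. For each arm $a$, query all its learners at $X_t$. Select the smallest $\hat k_a\ge L_a$ such that, for every level $k>\hat k_a$,
$$\max\{|g^{\hat k_a}-g^k|,\ |r^{\hat k_a}-r^k|\}\le\delta^{\hat k_a}+\delta^k.$$
Let $g_{t,a},s_{t,a}$ be the outputs of that level. Level $k_1$ always qualifies.
2. Draw $A_t$ by (2), and put $a=A_t$.
3. Store the round in the level-$k$ learner of arm $a$ with probability $\min\{s_{t,a},s^k\}/(6p_{t,a})$.
4. Observe $Y_t$. If $|Y_t-g_{t,a}|>\Lambda s_{t,a}$, raise an *alarm* and set $L_a=\min\{\hat k_a+1,k_1\}$.

*Output:* the estimator (2).

Each round takes $O(\log T)$ operations on matrices of constant size.

**Theorem 4.** *For every $0<\gamma\le\bar\gamma$, Algorithm 2 satisfies*

$$\sup_{P\in\mathcal P(\gamma)}\operatorname{Reg}_T(P)\le C\Lambda^8\,T^{-\gamma/(\gamma+d)}+C\Lambda\,T^{-(d+2\gamma-\bar\gamma)/(\bar\gamma+d)}.$$

Up to logarithmic factors, the first term is necessary by Theorem 1. By Theorem 3, so is the second for any procedure that is optimal at $\bar\gamma$. Comparing the two terms gives the exact range of adaptation.

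**Corollary 1.** *Let $0<\gamma_0<\bar\gamma$. There is a sequence of procedures with worst-case regret at most $T^{-\gamma/(\gamma+d)+o(1)}$ on $\mathcal P(\gamma)$ for every $\gamma\in[\gamma_0,\bar\gamma]$ if and only if*

$$\bar\gamma\le d+\frac{2\gamma_0^2}{2\gamma_0+d}.$$

## 5 Conclusion

We have determined the minimax exponent of Neyman regret with Hölder means and standard deviations, together with the price of unknown smoothness. Both are governed by regions where one arm is almost noiseless. The upper and lower bounds still differ by logarithmic factors. Condition (1) also excludes binary outcomes with arbitrarily small positive success probabilities, and we make no claim about the rate in that case.

## Appendix A. Auxiliary Lemmas

Write $\|v\|_A^2=v^\top Av$.

**Lemma 1** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). *Let $\psi_t\in\mathbb R^D$ and $V_t=I+\sum_{i\le t}\psi_i\psi_i^\top$.*

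*(a) If the $\psi_t$ are predictable and the $\nu_t$ are conditionally $b$-sub-Gaussian martingale differences, then with probability at least $1-\epsilon$, for all $t$,*

$$\Big\|\sum_{i\le t}\psi_i\nu_i\Big\|_{V_t^{-1}}^2\le2b^2\log\frac{\sqrt{\det V_t}}{\epsilon}.$$

*(b) Deterministically, $\sum_{t\le T}\min\{1,\|\psi_t\|_{V_{t-1}^{-1}}^2\}\le2\log\det V_T$.*

We apply the lemma within a fixed cell to

$$\psi_t^{(j)}=\mathbf 1\{t\text{ is stored in the cell}\}\,\phi_t/s_t^j,\qquad j=1,2.$$

The corresponding matrix is $H_j$. Since $s_t\ge1/T$, we have $\log\det H_j\le D\log(1+T^5)\le C\Lambda$.

**Lemma 2.** *Let $y_i=\psi_i^\top\theta+\nu_i+c_i$ and $H=I+\sum_i\psi_i\psi_i^\top$. For every vector $\phi$,*

$$\Big|\phi^\top H^{-1}\sum_i\psi_iy_i-\phi^\top\theta\Big|\le\|\phi\|_{H^{-1}}\Big(\|\theta\|_2+\Big\|\sum_i\psi_i\nu_i\Big\|_{H^{-1}}+\Big(\sum_ic_i^2\Big)^{1/2}\Big).$$

*Proof.* The difference equals $\phi^\top H^{-1}(-\theta+\sum_i\psi_i\nu_i+\sum_i\psi_ic_i)$. If $\Psi$ has rows $\psi_i^\top$, then $\Psi H^{-1}\Psi^\top\preceq I$, so

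$$\Big\|\sum_i\psi_ic_i\Big\|_{H^{-1}}^2\le\sum_ic_i^2. \tag{4}$$

Now apply Cauchy–Schwarz and $H\succeq I$. ∎

**Lemma 3** (van Trees inequality; Gill and Levit, 1995). *Let $\mu$ have a continuously differentiable density $\lambda$ on $[-1,1]$ that vanishes at the endpoints. Suppose that the observation has a likelihood smooth in $\mu$, with mean-zero score and Fisher information $\mathcal I(\mu)$. Then every estimator satisfies*

$$\mathbb E(\hat\mu-\mu)^2\ge\Big(\mathbb E\,\mathcal I(\mu)+\int(\lambda')^2/\lambda\Big)^{-1}.$$

We use $\lambda(\mu)=\cos^2(\pi\mu/2)$, for which the integral is $\pi^2$.

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 1

Fix a nonzero smooth function $0\le K\le1$ supported in $(0,1)^d$. Divide $[0,1]^d$ into $M=n^d$ equal cubes with lower corners $x_j$. For $\chi\in\{-1,0,1\}^M$, put

$$f_\chi(x)=n^{-\gamma}\sum_j\chi_jK(n(x-x_j)).$$

The supports are disjoint. Thus, after multiplying $K$ by a small constant, $f_\chi\in\mathcal H(\gamma)$ for all $n$ and $\chi$. Each bump has integral $\iota=c_KM^{-1-\gamma/d}$, where $c_K=\int K>0$.

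Under $P_{\mu,\chi}$, let $X$ be uniform, let $Y(0)\sim N(\mu,1)$ be independent of $X$, and let $Y(1)=f_\chi(X)$. For $|\mu|\le1$, this distribution lies in $\mathcal P(\gamma)$, and

$$\tau=\iota\sum_j\chi_j-\mu,\qquad V^*\le1+\int f_\chi^2\le1+M^{-1-2\gamma/d}\sum_j|\chi_j|. \tag{5}$$

Consider the following prior. Choose a possibly random set $J$ of cells. Give its cells independent uniform signs $\chi_j$, and set $\chi_j=0$ elsewhere. Independently, draw $\mu$ from $\lambda$. Call a cell *visited* if it contains a treated unit. Let $N$ be the number of treated units and $W$ the number of unvisited cells in $J$.

**Lemma 4.** *Under this prior, every procedure satisfies*

$$T\,\mathbb E(\hat\tau-\tau)^2\ge1+\frac{\mathbb EN-\pi^2}{T}+T\iota^2\,\mathbb EW.$$

*Proof.* We may assume that the left side is finite. Set $\hat\mu=\iota\sum_{j\text{ visited}}\chi_j-\hat\tau$. Then

$$\tau-\hat\tau=(\hat\mu-\mu)+\iota\sum_{j\text{ unvisited}}\chi_j.$$

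Hold the covariates, noise and private randomization fixed. Flipping $\chi_j$ preserves the prior. If cell $j$ is unvisited, it also leaves the entire run and $\hat\mu$ unchanged. All cross terms in the square therefore have mean zero, and

$$\mathbb E(\hat\tau-\tau)^2=\mathbb E(\hat\mu-\mu)^2+\iota^2\,\mathbb EW.$$

Now include $\chi$ and the private randomization in the observation, so that $\hat\mu$ is an estimator. The likelihood relative to $\mu=0$ is $\prod_{t:A_t=0}\exp(\mu Y_t-\mu^2/2)$. The score $\sum_t\mathbf 1\{A_t=0\}(Y_t-\mu)$ is a sum of martingale differences, so $\mathbb E\,\mathcal I(\mu)=T-\mathbb EN$. Lemma 3 gives

$$T\,\mathbb E(\hat\mu-\mu)^2\ge\frac{T}{T-\mathbb EN+\pi^2}\ge1+\frac{\mathbb EN-\pi^2}{T}.\qquad∎$$

To prove the theorem, let $J$ contain all cells and take $n=\lceil T^{1/(\gamma+d)}\rceil$. Then $T\iota^2\ge c/T$ for some $c\in(0,1]$. Also $N+W\ge M$. By Lemma 4 and (5), the regret averaged over the prior is at least

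$$\frac{cM-\pi^2}{T}-n^{-2\gamma}\ge cT^{-\gamma/(\gamma+d)}-\frac{\pi^2}{T}-T^{-2\gamma/(\gamma+d)}.$$

The first term dominates for large $T$. ∎

### B.2 Proof of Proposition 2

Condition on the past and $X_t$, and drop $t$. Write $R_a=\sigma_a^2+(f_a-g_a)^2$. The conditional mean of $Z_1-Z_0$ is $f_1-f_0$. Its conditional variance is at most its second moment about $g_1-g_0$, which is $\sum_aR_a/p_a$.

Since $X_t$ is independent of the past, the variables $Z_{t,1}-Z_{t,0}-\tau$ are martingale differences. Hence $\hat\tau$ is unbiased, and

$$\operatorname{Reg}_T(P)\le\frac1T\sum_t\mathbb E\Big[\sum_a\frac{R_a}{p_a}-(\sigma_0+\sigma_1)^2\Big].$$

Let $S=s_0+s_1\le6$. From $\Delta_a^2=R_a-2s_a\sigma_a+s_a^2$, we obtain

$$\sum_a\frac{R_a}{p_a}-(\sigma_0+\sigma_1)^2=S\sum_a\frac{\Delta_a^2}{s_a}-(S-\sigma_0-\sigma_1)^2\le6\sum_a\frac{\Delta_a^2}{s_a}.\qquad∎$$

### B.3 Proof of Example 1

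If $\eta_k=1$, take $\theta_1=\theta_2=0$. Otherwise, let $F$ and $G$ be the degree-$\ell$ Taylor polynomials of $f$ and $\sigma$ at the lower corner of the cell. Their errors on the cell are at most

$$\frac{d^\ell}{\ell!}2^{-k\gamma}\le e^d2^{-k\gamma}\le\omega_k\eta_k.$$

In the rescaled coordinates, their coefficient vectors have $\ell_1$ norm at most $\sum_jd^j/j!=e^d$. Let $\theta_1$ and $\theta_2$ represent $F$ and $G^2$. Both have norm at most $e^{2d}$, and $|\sigma-|G||\le|\sigma-G|$. ∎

### B.4 Proof of Proposition 3

Write $f_t=f(X_t)$, $\sigma_t=\sigma(X_t)$ and $b_t=f_t-g_t$. Define

$$\alpha_t=\Big[\frac{\sigma_t}{2\omega s_t}\Big]_0^1,\qquad \beta_t=\Big[\frac{b_t}{\omega s_t}\Big]_{-1}^1.$$

**The concentration event.** Use the filtration that reveals $X_t$ and all randomization of round $t$ before $\varepsilon_t$. Then $\alpha_t$, $\beta_t$ and $\psi_t^{(j)}$ are predictable, and (1) holds conditionally.

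Let $\tilde\varepsilon_t=\varepsilon_t\mathbf 1\{\varepsilon_t^2\le4\kappa\Lambda\}$. By (1), the conditional probability that $\tilde\varepsilon_t\ne\varepsilon_t$ is at most $2T^{-4}$, and the conditional fourth moment of $\varepsilon_t$ is at most $2\kappa^2$. By Cauchy–Schwarz, the conditional means of $\tilde\varepsilon_t$ and $\tilde\varepsilon_t^2-1$ are therefore at most $CT^{-2}$ in absolute value. After centering, both variables are bounded by $C\Lambda$, and hence are $C\Lambda$-sub-Gaussian.

Apply Lemma 1(a) with $\epsilon=T^{-4}$ three times in each cell, and bound the contribution of the conditional means by (4). With probability at least $1-(3M+2T)T^{-4}$, no noise variable is truncated and, in every cell at every time,

$$\Big\|\sum_i\psi_i^{(1)}\alpha_i\varepsilon_i\Big\|_{H_1^{-1}},\quad \Big\|\sum_i\psi_i^{(2)}\alpha_i^2(\varepsilon_i^2-1)\Big\|_{H_2^{-1}},\quad \Big\|\sum_i\psi_i^{(2)}\alpha_i\beta_i\varepsilon_i\Big\|_{H_2^{-1}}\ \le\ \Gamma,$$

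where $\Gamma=C\Lambda^{3/2}$. Choose $T_0$ so that $\Theta+8\Gamma\le\Lambda^2$ and $\sqrt{4\kappa\Lambda}\le\Lambda-1$ for $T\ge T_0$.

On this event we argue by induction on $t$. If (a) holds before round $t$, the clipping in $\alpha_i$ and $\beta_i$ is inactive for all $i<t$. Quantities without a subscript refer to round $t$.

**The mean.** For a stored round $i$ in the current cell,

$$Y_i/s_i=\psi_i^{(1)\top}\theta_1+2\omega\alpha_i\varepsilon_i+c_i,\qquad |c_i|\le\omega\eta/s_i.$$

By Lemma 2, the unclipped prediction differs from $f$ by at most

$$\omega\eta+w_1(\Theta+2\omega\Gamma+\omega\sqrt{m_1})\le\omega\big(\eta+w_1(\Lambda^2+\sqrt{m_1})\big).$$

Clipping does not increase the error, and it ensures $|f-g|\le2$. Thus $|f-g|\le\omega u$.

**The standard deviation.** Put $Q=\phi^\top\theta_2$. Expanding $(Y_i-g_i)^2=(b_i+\sigma_i\varepsilon_i)^2$ gives

$$\frac{(Y_i-g_i)^2}{s_i^2}=\psi_i^{(2)\top}\theta_2+4\omega^2\big(\alpha_i^2(\varepsilon_i^2-1)+\alpha_i\beta_i\varepsilon_i\big)+c_i',\qquad c_i'=\frac{b_i^2+\sigma_i^2-Q_i}{s_i^2}.$$

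By the induction hypothesis and $\eta\le u_i\le s_i$,

$$b_i^2\le\omega^2u_is_i,\qquad |\sigma_i^2-Q_i|\le\omega\eta(2\sigma_i+\omega\eta)\le5\omega^2u_is_i.$$

Hence $|c_i'|\le6\omega^2u_i/s_i$. By Lemma 2, the unclipped fit $v$ in step 3 satisfies

$$|v-Q|\le w_2(\Theta+8\omega^2\Gamma+6\omega^2\sqrt{m_2})\le\omega^2z.$$

Let $\tilde r=\sqrt{\max\{v,0\}}$, so that $r=\min\{\tilde r,1\}$. Since $Q\ge0$, we have $|\tilde r^2-Q|\le\omega^2z$. Thus $|\tilde r-\sqrt Q|\le\min\{\omega\sqrt z,\omega^2z/\tilde r\}$. Using $\sigma\le1$ and $r\le\tilde r$, we get

$$|\sigma-r|\le\omega\eta+\min\{\omega\sqrt z,\ \omega^2z/r\}. \tag{6}$$

For $\omega=1$, inequality (6) and $|\sigma-r|\le1$ prove (b).

It remains to bound $\sigma$ for general $\omega$. If $\delta=2$, then $\sigma\le s$. Otherwise $s=r+u+\zeta$. Either $\sqrt z\le r$ or $\zeta=\sqrt z$, so $\sqrt z\le r+\zeta$. Now (6) gives $\sigma\le r+\omega(u+r+\zeta)\le2\omega s$. This completes the induction. ∎

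### B.5 Proof of Proposition 4

Fix a cell. Sum over its stored rounds, and let $m_1,m_2$ denote their final values. Lemma 1(b) gives

$$\sum_i\min\{1,w_{j,i}^2/s_i^{2j}\}\le C\Lambda,\qquad j=1,2. \tag{7}$$

Since $u_i\le s_i$, the definition of $u_i$ implies

$$\frac{u_i^2}{s_i^2}\le\frac{2\eta^2}{s_i^2}+4(\Lambda^4+m_1)\min\Big\{1,\frac{w_{1,i}^2}{s_i^2}\Big\}.$$

Summing and using (7), we obtain $m_2\le C\Lambda(\Lambda^4+m_1)$.

If $\zeta_i\le u_i$, then $\delta_i\le2u_i$. Otherwise $\delta_i\le2\zeta_i$ and $\zeta_is_i\le\zeta_ir_i+2\zeta_i^2\le3z_i$, so $\delta_i/s_i\le6z_i/s_i^2$. Since also $\delta_i\le s_i$, in both cases

$$\frac{\delta_i^2}{s_i^2}\le\frac{4u_i^2}{s_i^2}+C(\Lambda^4+m_2)\min\Big\{1,\frac{w_{2,i}^2}{s_i^4}\Big\}.$$

By (7), $\sum_i\delta_i^2/s_i^2\le C\Lambda^2(\Lambda^4+m_1)$. Sum over the cells and take expectations:

$$\mathbb E\sum_tq_t\frac{\delta_t^2}{s_t^2}\le C\Lambda^2\Big(\Lambda^4M+\mathbb E\sum_tq_t\frac{\eta^2}{s_t^2}\Big)\le C\Lambda^2(\Lambda^4M+T\eta).$$

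The last step uses $q_t\le s_t$ and $\eta\le s_t$. ∎

### B.6 Proof of Theorem 2

We always have

$$\Delta_{t,a}^2/s_{t,a}\le13T. \tag{8}$$

By enlarging $C$, we may therefore assume $T\ge T_0$.

Fix an arm. Its storage probability is $q_t=s_t/6$. On the event of Proposition 3, $|g_t-f_t|\le\delta_t$ and $|s_t-\sigma_t|\le2\delta_t$. Hence $\Delta_t^2/s_t\le30q_t\delta_t^2/s_t^2$. By (8), the complementary event contributes at most $13T^2(3M+2T)T^{-4}\le CM$ to $\mathbb E\sum_t\Delta_t^2/s_t$. Propositions 2 and 4 now give (3).

The second claim follows from Example 1, because $T\eta_k\le e^dM_k$ and $M_{k(\gamma)}\le2^dT^{d/(\gamma+d)}$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 3

Use the construction of B.1. The distributions $P_{\mu,0}$ belong to every $\mathcal P(\bar\gamma)$ and have $V^*=1$. Write $\mathbb E_0$ for expectation under the prior with $J=\varnothing$. Lemma 4 gives

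$$\mathbb E_0N\le T\rho+\pi^2\le11T\rho.$$

Take $n=\lceil(22T\rho)^{1/d}\rceil$, so that $22T\rho\le M\le22\cdot2^dT\rho$. Let $J$ consist of one uniformly random cell.

Couple this experiment with the one for $J=\varnothing$, using the same $\mu$, covariates, noise and randomization. The run with no bump is independent of the random cell and visits at most $N$ cells. If it does not visit the random cell, the two runs coincide. Therefore

$$\mathbb EW\ge1-\mathbb E_0N/M\ge1/2.$$

By Lemma 4 and (5), the average regret is at least

$$\frac{c_K^2}{2}TM^{-2-2\gamma/d}-M^{-1-2\gamma/d}-\frac{\pi^2}{T}.$$

Choose $\rho_0$ small enough that $M/T\le c_K^2/4$. The second term is then at most half of the first in absolute value, and $M\le CT\rho$ proves the claim. ∎

### C.2 Proof of Theorem 4

By (8), we may assume $T\ge T_0$. Fix an arm and put $k^*=k(\gamma)\in[k_0,k_1]$. Unmarked outputs refer to the selected level $\hat k$, and a star refers to level $k^*$. Given the past and $X_t$, level $k$ stores the round with probability

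$$q_t^k=\min\{s_t,s_t^k\}/6.$$

Proposition 4 therefore applies to every level. By Example 1, all levels $k\ge k^*$ have ratio one, and every $\omega_k$ is at most

$$\bar\omega=T^{(\bar\gamma-\gamma)/(\bar\gamma+d)}.$$

Let $\mathcal E$ be the event that Proposition 3 holds at all levels. There are at most $C\Lambda$ levels, each with at most $2^dT$ cells, so $\mathbb P(\mathcal E^c)\le C\Lambda T^{-3}$. By (8), $\mathcal E^c$ contributes at most $C$ to $\mathbb E\sum_t\Delta_t^2/s_t$.

**Step 1: selection and alarms.** On $\mathcal E$, every level $k\ge k^*$ has $|g^k-f|\le\delta^k$ and $|r^k-\sigma|\le\delta^k$. Level $k^*$ therefore passes all its comparisons. If selected, it cannot raise an alarm, because

$$|Y_t-g^*|\le\delta^*+(\Lambda-1)\sigma\le\Lambda s^*.$$

By induction, neither the pointer nor the selected level ever exceeds $k^*$. Every alarm increases the pointer, so there are at most $C\Lambda$ alarms on $\mathcal E$. Consequently,

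$$\mathbb E[\text{number of alarms}]\le C\Lambda+T\,\mathbb P(\mathcal E^c)\le C\Lambda. \tag{9}$$

Let $R_t=\sigma_t^2+(f_t-g_t)^2$ be the conditional risk of the selected prediction. We split the rounds according to whether $R_t>2\Lambda^2s_t^2$. This condition is determined by the past and $X_t$.

**Step 2: rounds with $R_t>2\Lambda^2s_t^2$.** Condition on the past and $X_t$. The variable $(Y_t(a)-g_t)^2$ has mean $R_t$. Its second moment is at most

$$8\big((f_t-g_t)^4+2\kappa^2\sigma_t^4\big)\le16\kappa^2R_t^2.$$

By the Paley–Zygmund inequality, it exceeds $R_t/2$ with probability at least $1/(64\kappa^2)$. Independently, arm $a$ is assigned with probability at least $s_t/6$. Such a round therefore raises an alarm with probability at least $cs_t$. By (9),

$$\mathbb E\sum_ts_t\,\mathbf 1\{R_t>2\Lambda^2s_t^2\}\le C\Lambda.$$

On $\mathcal E$, Proposition 3(a) gives $|f_t-g_t|\le\bar\omega s_t$ and $|s_t-\sigma_t|\le2\bar\omega s_t$. Thus $\Delta_t^2/s_t\le5\bar\omega^2s_t$, and these rounds contribute at most $C\Lambda\bar\omega^2$.

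**Step 3: rounds with $R_t\le2\Lambda^2s_t^2$.** Work on $\mathcal E$ and drop $t$. First, $\Delta^2\le R+s^2\le3\Lambda^2s^2$. Second, since $\hat k\le k^*$, the comparison with level $k^*$ gives

$$|g-f|\le\delta+2\delta^*,\qquad |s-\sigma|\le2\delta+2\delta^*.$$

Together these imply

$$\frac{\Delta^2}{s}\le\frac{16\delta^2}{s}+\frac{\min\{16(\delta^*)^2,\ 3\Lambda^2s^2\}}{s}. \tag{10}$$

The last term is at most $128\Lambda^2\min\{s,s^*\}(\delta^*/s^*)^2$, as three cases show.

- If $s^*\le s$, use $(\delta^*)^2/s\le s^*(\delta^*/s^*)^2$.
- If $s^*>s$ and $\delta^*\ge s^*/4$, use $3\Lambda^2s\le48\Lambda^2s(\delta^*/s^*)^2$.
- If $s^*>s$ and $\delta^*<s^*/4$, then $\sigma\ge r^*-\delta^*=s^*-2\delta^*\ge s^*/2$. Hence $(s^*)^2\le4R\le8\Lambda^2s^2$, which gives $16(\delta^*)^2/s\le128\Lambda^2s(\delta^*/s^*)^2$.

Moreover, $\delta^2/s=6q^{\hat k}(\delta/s)^2$. Thus (10) is at most

$$C\Lambda^2\sum_{k=k_0}^{k^*}q^k(\delta^k/s^k)^2.$$

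By Proposition 4, these rounds contribute at most

$$C\Lambda^8\sum_{k=k_0}^{k^*}(M_k+T\eta_k)\le C\Lambda^8M_{k^*}\le C\Lambda^8T^{d/(\gamma+d)}.$$

Adding the contributions of both arms and applying Proposition 2, we obtain

$$\operatorname{Reg}_T(P)\le C\Lambda^8T^{-\gamma/(\gamma+d)}+C\Lambda\bar\omega^2/T.$$

Finally, $\bar\omega^2/T=T^{-(d+2\gamma-\bar\gamma)/(\bar\gamma+d)}$. ∎

### C.3 Proof of Corollary 1

Rearranging shows that

$$\frac{d+2\gamma-\bar\gamma}{\bar\gamma+d}\ge\frac{\gamma}{\gamma+d}\quad\Longleftrightarrow\quad\bar\gamma\le d+\frac{2\gamma^2}{2\gamma+d}. \tag{11}$$

The last expression increases with $\gamma$. If (11) holds at $\gamma_0$, it therefore holds throughout $[\gamma_0,\bar\gamma]$, and Theorem 4 proves sufficiency.

Conversely, suppose that a sequence of procedures has regret at most $\rho=T^{-\bar\gamma/(\bar\gamma+d)+o(1)}$ on $\mathcal P(\bar\gamma)$. By Theorem 3, its worst-case regret on $\mathcal P(\gamma_0)$ is at least

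$$T^{-(d+2\gamma_0-\bar\gamma)/(\bar\gamma+d)-o(1)}.$$

The term $\pi^2/T$ is negligible here because $\gamma_0<\bar\gamma$. Attaining the optimal exponent at $\gamma_0$ therefore requires (11) at $\gamma_0$. ∎
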